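# Beyond the Lasso Threshold under Poisson-like Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse Poisson-like model, the variance of each observation is proportional to the absolute value of its mean. Jia, Rohe and Yu proved that, for Gaussian design, the Lasso is sign consistent in this model when a signal to noise ratio is much larger than $q\log p$. Here $p$ is the number of predictors and $q$ the number of relevant ones. This paper finds the minimax signal strength for sign recovery. For $n\gtrsim q\log p$ and $2\le q\le p^{1-\alpha}$, the smallest recoverable coefficient is of order

$$\min\left\{\frac{\|\beta^*\|_2\sqrt q\,\log p}{n},\ \sqrt{\frac{\sigma^2\|\beta^*\|_2\log p}{n\log(n/(q\log p))}}\right\},$$

provided that $n\|\beta^*\|_2/\sigma^2\to\infty$, which is also necessary. The first term decays like $1/n$ and does not involve the noise level. The bound is attained by a sequence of weighted Lasso and least squares fits, with unknown design covariance and no Irrepresentable Condition. The procedure runs in polynomial time when $\sigma^2q\log p\lesssim n\|\beta^*\|_2$. The ordinary Lasso is shown to be suboptimal under every choice of its penalty level.

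## 1 Introduction

Guarantees for variable selection by the Lasso (Tibshirani, 1996) usually require the nonzero coefficients to exceed a multiple of $\sqrt{\log p/n}$. With homoscedastic Gaussian noise, no method can do with less. This paper shows that much smaller coefficients can be found when the noise is Poisson-like, and determines how much smaller.

The data are $n$ independent pairs $(x_i,Y_i)$ from the sparse Poisson-like model of Jia, Rohe and Yu (2010) with Gaussian design:

$$Y_i=x_i^T\beta^*+\epsilon_i,\qquad \epsilon_i=\sigma|x_i^T\beta^*|^{1/2}Z_i,\qquad x_i\sim N(0,\Sigma).\tag{1}$$

Here $\sigma>0$, and $Z_i\sim N(0,1)$ is independent of $x_i\in\mathbb R^p$. The support $S$ of $\beta^*$ has size $q$, with $0<q<p$. Write

$$B=\|\beta^*\|_2,\qquad \bar\beta=\beta^*/B,\qquad M=\min_{j\in S}|\beta_j^*|,\qquad SNR=\frac{nM^2}{\sigma^2B}.$$

The Lasso estimate $\hat\beta(\lambda)$ minimizes $\frac1{2n}\|Y-\mathbf X\beta\|_2^2+\lambda\|\beta\|_1$. A procedure is *sign consistent* if it returns $\operatorname{sign}(\beta^*)$ with probability tending to one.

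### 1.1 Overview of Previous Work

For homoscedastic noise, Zhao and Yu (2006) identified the role of the Irrepresentable Condition. Wainwright (2009) and Dossal et al. (2012) gave sharp sample sizes for the Lasso. Zhang (2013) removed the Irrepresentable Condition by iterating a partially penalized Lasso. Limits that apply to all methods appear in Wang, Wainwright and Ramchandran (2010) and Ndaoud and Tsybakov (2020).

For model (1), Theorem 3 and Corollary 3 of Jia, Rohe and Yu (2010) give sign consistency of the Lasso under eigenvalue bounds and the Irrepresentable Condition. Their conditions require

$$n\gg q\log(p-q+1),\qquad SNR\gg q\log(p-q+1),\qquad SNR\gtrsim\log n\sqrt{\max(q,\log n)}.\tag{2}$$

Neykov, Liu and Cai (2016) analyzed the Lasso in single index models, which include (1). For fixed $\sigma$ and $B$, their condition on $M$ is at best of order $\sqrt{\log p/n}$, which corresponds to $SNR\gtrsim\log p$. Chaabouni and Gamarnik (2026) extended Wainwright's threshold to data of mixed quality. Weighted and likelihood-based methods for other heteroscedastic or Poisson models are due to Kolar and Sharpnack (2012), Wagener and Dette (2013) and Hunt et al. (2019), among others.

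The closest work in spirit is Baby et al. (2023). They study dense regression in dimension $d<n$ with noise $Z_i\langle f,x_i\rangle$. By repeatedly upweighting observations of small variance, they reach squared error $\|f\|_2^2(1/n+d^2/n^2)$, with upper and lower bounds that match up to polylogarithmic factors. That a variance vanishing on a hyperplane permits fast rates is shown there; see also Sarantsev (2026). Those papers do not treat sparse models or sign recovery.

### 1.2 The Contributions in this Paper

For $L\ge\max(1,\log p)$ and $n\ge3qL$, define

$$\Psi(L)=\min\left\{\frac{B\sqrt q\,L}{n},\ \sqrt{\frac{\sigma^2BL}{n\log(n/(qL))}}\right\}.\tag{3}$$

Theorem 1 shows that a *localized Lasso* recovers all signs when $n\gtrsim q\log p$ and $M\gtrsim\Psi(\log p)$, as long as $p$ and $nB/\sigma^2$ are large. The signal conditions in (2) can therefore be replaced by **either one** of

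$$SNR\gtrsim\frac{\log p}{\log(n/(q\log p))}\qquad\text{or}\qquad M\gtrsim\frac{B\sqrt q\log p}{n}.\tag{4}$$

The second condition allows $SNR\to0$. Theorem 2 shows that no estimator improves on (4) by more than a constant factor when $q\le p^{1-\alpha}$. Theorem 3 shows that the estimator has to change, because for $\Sigma=I$ the whole Lasso path fails when $SNR\le\log(p-q)$. To my knowledge, Theorem 1 is the first sign recovery guarantee for model (1) below the level $SNR\asymp\log p$.

Several ingredients are borrowed:

- Shrinking slabs come from margin-based learning of halfspaces (Balcan, Broder and Zhang, 2007).
- Treating a nonlinear response as linear under Gaussian design follows Li and Duan (1989) and Plan and Vershynin (2016).
- The screening iteration and its contraction argument are those of Zhang (2013).
- Truncation to a multiple of $q$ entries follows Jain, Tewari and Kar (2014).

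The new parts are the threshold (3), the coordinatewise analysis that attains it without extra logarithms, and the matching lower bound.

Section 2 defines the procedure, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

## 2 The Localized Lasso

The motivation is as follows. About $n\tau$ observations have $|x_i^T\bar\beta|$ of order $\tau$. For each of them, $|Y_i|$ measures $|x_i^T\bar\beta|$ with error $O(\tau)$, however large $\sigma$ is. A regression on these observations should have coordinatewise error $\sqrt{\tau\log p/n}$. It needs $n\tau\gtrsim q\log p$, and the smallest such $\tau$ gives the first term of (3).

Take a unit vector $u$ that estimates $\bar\beta$, a width $0<\tau\le1/4$, and a fresh batch of $N$ observations. Put $t_i=x_i^Tu$. There are two schemes of weights $w_i$, working responses $R_i$ and variance factors $V$:

$$\begin{aligned}
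\text{slab:}\quad&w_i=\mathbf 1\{\tau\le|t_i|\le2\tau\},&&R_i=\frac{\operatorname{sign}(t_i)|Y_i|}{B+\sigma\sqrt{B/\tau}},&&V=\tau;\\
\text{weighted:}\quad&w_i=\frac{\tau}{|t_i|}\mathbf 1\{\tau\le|t_i|\le1\},&&R_i=\frac{Y_i}B,&&V=\frac{\sigma^2}{B\log(1/\tau)}.
\end{aligned}$$

The *better scheme* is the one with the smaller $V$. Let $m=\sum_iw_i$, $\nu=\sqrt{V/N}$ and $\lambda=C_1\nu\sqrt L$. For an index set $A$, define

$$\hat\theta(A)\in\arg\min_\theta\ \frac1{2m}\sum_iw_i(R_i-x_i^T\theta)^2+\lambda\sum_{j\notin A}|\theta_j|.\tag{5}$$

Let $\tilde\theta(A)$ minimize the first term of (5) over vectors supported on $A$. Let $\mathcal T$ keep the $101q$ entries of largest magnitude (all entries if $p\le101q$) and rescale to unit length.

Set $\tau_0=DqL/n$. The constants $C_1$, $C_2$ and $D$ are fixed in the proof. Split the sample into five equal parts, one for each step below. All batch sizes are rounded down.

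1. **Start.** The *Lasso start* is $u=\mathcal T(\hat\beta(C_1\sigma\sqrt{BL/N}))$, where $N$ is the size of the first part. The alternative *exhaustive start* uses half of this part to maximize
$$\frac{\sum_i\mathbf 1\{|Y_i|>B+\sigma\sqrt B\}(x_i^Tv)^2}{\sum_i(x_i^Tv)^2}\tag{6}$$
over $q$-sparse unit vectors $v$. It then sets $u=v\operatorname{sign}(\sum_iY_i\operatorname{sign}(x_i^Tv))$, summing over the other half.

2. **Localize.** Let $\tau_k=(10/9)^k\tau_0$, and let $K$ be the largest integer with $\tau_K\le1/4$. Form $K$ batches with sizes proportional to $k^2(0.9)^k$. For $k=K,\dots,1$, replace $u$ by $\mathcal T(\hat\theta(\operatorname{supp}u))$. Use batch $k$, the slab scheme of width $\tau_k$, and $k^2L$ in place of $L$.

3. **Screen.** Use the better scheme at width $\tau_0$. Start from $A=\operatorname{supp}u$, and repeat
$$A\leftarrow\operatorname{supp}u\cup\{j:|\hat\theta_j(A)|>6\kappa\lambda\}\tag{7}$$
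$\lfloor\log_2q\rfloor+1$ times on the same data. The constant $\kappa$ is defined in (8) below.

4. **Refit.** Form $K'=\lceil2\log(2q)\rceil$ batches with sizes proportional to $1/K'+(0.9)^k$. For $k=K',\dots,1$, replace $u$ by $\tilde\theta(A)/\|\tilde\theta(A)\|_2$. Use batch $k$ and the slab scheme of width $\tau_0$.

5. **Threshold.** Refit once more in this way, now with the better scheme. Return the signs $\hat z_j=\operatorname{sign}(u_j)\mathbf 1\{|u_j|>C_2\Psi(L)/B\}$.

With the Lasso start, the procedure solves $O(\log n)$ convex quadratic programs. Like the penalty level of Jia, Rohe and Yu, its tuning depends on $q$, $B$, $\sigma$ and eigenvalue bounds. It does not use $M$ or $\Sigma$.

## 3 Gaussian Random Design

Assume that, for some $\kappa\ge1$,

$$\Lambda_{\max}(\Sigma)\le\kappa,\qquad v^T\Sigma v\ge\|v\|_2^2/\kappa\quad\text{whenever }\|v\|_1\le60\sqrt q\|v\|_2.\tag{8}$$

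This holds if the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. It allows the Irrepresentable Condition to fail. It does exclude some degenerate covariances allowed by Jia, Rohe and Yu, such as those with duplicated irrelevant predictors. Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$.

**Theorem 1.** *Assume (1) and (8). The constants $C_1$, $C_2$, $D$ can be chosen, depending only on $\kappa$, so that the following holds. Let $L\ge\max(1,\log p)$, and suppose that*

$$n\ge CqL\qquad\text{and}\qquad M\ge C\Psi(L).$$

*(a) If $\sigma^2qL\le cnB$, then with the Lasso start,*
$$P[\hat z=\operatorname{sign}(\beta^*)]\ge1-Ce^{-\sqrt L}.$$

*(b) For every $\sigma>0$, with the exhaustive start,*
$$P[\hat z=\operatorname{sign}(\beta^*)]\ge1-Ce^{-\sqrt L}-e^{-cnB/\sigma^2}.$$

The proof is in Appendix A.1. Since $qM^2\le B^2$, the extra condition in (a) holds whenever $SNR\ge L/c$. In particular, if (8) holds and $q\le p/2$, every sequence of models satisfying (2) is covered by part (a) with some $L\to\infty$.

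For the converse, let $\mathcal B(M_0)$ be the set of vectors with Euclidean norm $B$ and exactly $q$ nonzero entries, each of magnitude at least $M_0$.

**Theorem 2 (Necessary Conditions).** *Assume (1) and (8). Let $\hat z$ be any estimator, possibly depending on $q$, $B$, $\sigma$ and $\Sigma$.*

*(a) Suppose that $2\le q\le p^{1-\alpha}$ for some $\alpha\in(0,1)$, and that $n\ge3q\log p$. For $0<\delta\le1$,*
$$\inf_{\beta^*\in\mathcal B(\delta\Psi(\log p))}P[\hat z=\operatorname{sign}(\beta^*)]\le\frac1\alpha\left(C\delta+\frac2{q\log p}\right).$$

*(b) For every $\beta^*$ of norm $B$, the error probability at $\beta^*$ or at $-\beta^*$ is at least $\frac14\exp(-2\sqrt\kappa\,nB/\sigma^2)$.*

The proof is in Appendix A.2. Taking $L=\log p$, the two theorems give the threshold.

**Corollary 1.** *Assume (1) and (8) with $\kappa$ fixed. Let $p\to\infty$, $2\le q\le p^{1-\alpha}$ with $\alpha$ fixed, and $n\ge Cq\log p$. Sign consistency, uniformly over a nonempty class $\mathcal B(M_0)$, is*

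- *attained by the localized Lasso if $M_0\ge C\Psi(\log p)$ and $nB/\sigma^2\to\infty$;*
- *impossible for every estimator if $M_0\le c\alpha\Psi(\log p)$, or if $nB/\sigma^2\not\to\infty$.*

The last result concerns the ordinary Lasso. It adapts the converse argument of Wainwright (2009) and is included for comparison.

**Theorem 3 (Necessary Condition for the Lasso).** *Assume (1) with $\Sigma=I$, $q/n\to0$ and $p-q\to\infty$. If $SNR\le\log(p-q)$, then*

$$P\big[\operatorname{sign}(\hat\beta(\lambda))=\operatorname{sign}(\beta^*)\text{ for some }\lambda>0\big]\to0.$$

The proof is in Appendix A.3.

## 4 Examples

**Example 1 (Constant noise level).** Let $\Sigma=I$, $B=\sigma=1$, $p=n^2$ and $q=\lceil n^a\rceil$ with $0<a<1$. Condition (2) asks for $M\gg n^{(a-1)/2}\sqrt{\log n}$. Since $M\le q^{-1/2}$, it cannot hold for $a\ge1/2$. By Theorem 3, the Lasso needs $M\gtrsim n^{-1/2}\sqrt{\log n}$. The minimax threshold is

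$$M\asymp n^{a/2-1}\log n,$$

and it is reached in polynomial time. At this threshold, $SNR\asymp n^{a-1}\log^2n\to0$.

**Example 2 (Low noise).** Keep the setting of Example 1, but let $\sigma^2=1/n$. The second term of (3) is now the smaller one. A sufficiently large constant $SNR$ gives sign consistency, whereas the Lasso needs $SNR\gtrsim\log n$.

**Example 3 (Fixed dimension).** Fix $p$, $q$, $B$, $\sigma$ and a nonsingular $\Sigma$, and let $M$ depend on $n$. Letting $L\to\infty$ slowly in Theorem 1(a) gives sign consistency as soon as $nM\to\infty$.

## 5 Conclusion

The Lasso is known to behave similarly under Poisson-like and homoscedastic noise. The two selection problems nevertheless differ in difficulty. Observations with small means carry information that the Lasso does not use, and (3) measures its value up to constants.

The results have limits. The constants are not optimized, and the bounds match only for $q\le p^{1-\alpha}$. No efficient start is given when $\sigma^2q\log p\gg nB$. The fast rate also relies on the continuous noise in (1) and on a design with mass near the hyperplane $x^T\beta^*=0$. It is not claimed for Poisson counts or for arbitrary deterministic designs.

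# Appendix

## A Proofs

### A.1 Proof of Theorem 1

The proof first analyzes a single batch. A small constant $\eta$ and large constants $D_0$ and $D$ are chosen in that order. Until Step 5, the constants $C,c$ do not depend on them.

For $\ell\in\{2,\infty\}$, define the seminorm $d_\ell(v)=\min_{y\in\mathbb R}\|v-y\bar\beta\|_\ell$. Call a unit vector $u$ *$\tau$-close* if

$$u^T\bar\beta>0,\qquad d_2(u)\le\eta\tau,\qquad|\operatorname{supp}u\cup S|\le102q.$$

In Lemmas 1–5, $u$ is nonrandom and $\tau$-close. The set $F\supseteq\operatorname{supp}u\cup S$ is nonrandom with $|F|\le102q$, and $\mathbb R^F$ denotes the vectors supported on $F$. The weighted scheme is used only when it is the better one, so $\nu\le\sqrt{\tau/N}$ always.

**Decomposition.** Let $\langle v,v'\rangle_\Sigma=v^T\Sigma v'$. By (8), the norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_2$ are equivalent on $\mathbb R^F$. Define

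$$\pi(v)=\frac{\langle v,u\rangle_\Sigma}{\|u\|_\Sigma^2},\qquad\Pi v=v-\pi(v)u,\qquad s=\pi(\bar\beta),\qquad\gamma=\Pi\bar\beta.$$

Then $\bar\beta=su+\gamma$. Put $\varsigma=\|\gamma\|_\Sigma$. Since $\|u-\bar\beta\|_2\le2\eta\tau$,

$$|s-1|+\varsigma+\|\gamma\|_2\le C\eta\tau.\tag{9}$$

Let $v_0=\gamma/\varsigma$, with $v_0=0$ if $\gamma=0$. Let $U_i=x_i^Tv_0$ and $z_i=\Pi^Tx_i$. Both are independent of $t_i$, and $x_i^T\bar\beta=st_i+\varsigma U_i$.

**Conditioning.** The weights lie in $[0,1]$. Their mean is of order $\tau$ in the slab scheme and $\tau\log(1/\tau)$ in the weighted scheme. Set $\omega=\tau$ and $\omega=\sigma\sqrt{\tau/B}$ in the two schemes, respectively. By Chernoff's bound, with probability at least $1-2e^{-cN\tau}$,

$$m\ge cN\tau,\qquad c\nu\le\omega/\sqrt m\le C\nu.\tag{10}$$

In Lemmas 1–5, all probabilities and expectations are conditional on a value of $(t_i)$ satisfying (10). Observations with $w_i=0$ are discarded, and $W=\operatorname{diag}(w_i)$.

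**Lemma 1.** *For $\eta$ small enough, there are numbers $s_*,a,a_i\in[c,C]$, determined by $(t_i)$, with the following properties. Put $\theta^*=s_*u+a\gamma$, $\xi_i=R_i-x_i^T\theta^*$ and $\zeta_i=\sqrt{w_i}\,\xi_i$.*

*(i) $|1-as/s_*|\le2/3$. In the weighted scheme, $s_*=s$ and $a=a_i=1$.*

*(ii) $\sum_iw_it_iE\xi_i=0$, $\ E[U_i\xi_i]=(a_i-a)\varsigma$, and $\sum_iw_i(a_i-a)=0$.*

*(iii) $\|\zeta_i\|_{\psi_1}\le C\omega$ and $\|E\zeta\|_2\le C\omega\sqrt m$.*

*Proof.* In the weighted scheme, $\theta^*=\bar\beta$ and $\zeta_i=\omega|s+\varsigma U_i/t_i|^{1/2}Z_i$. All claims follow from (9) and $|t_i|\ge\tau$.

For the slab scheme, consider the even function $g(\mu)=E\big|\mu+\sigma|\mu|^{1/2}Z\big|$. Let $\mu>0$ and $y=\sqrt\mu/\sigma$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Differentiation gives

$$\mu g'=\frac g2+\frac\mu2(2\Phi(y)-1),\qquad\mu^2g''=\frac{\mu g'-g}2+\frac{\mu y\varphi(y)}2.$$

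Also $\max(\mu,\sigma\sqrt{2\mu/\pi})\le g\le\mu+\sigma\sqrt\mu$. Hence $f(y)=g(By)/(B+\sigma\sqrt{B/\tau})$ satisfies

$$f/2\le yf'\le f,\qquad|y^2f''|\le f\quad(y>0),\qquad\tau/3\le f(\tau)\le\tau.\tag{11}$$

In particular, $f(y)/y$ is nonincreasing and $f(y)/\sqrt y$ is nondecreasing. For $y\in[\tau/2,4\tau]$ and every real $h$,

$$|f(y+h)-f(y)-f'(y)h|\le Ch^2/\tau.\tag{12}$$

For $|h|\le y/2$, this is Taylor's theorem. Otherwise each of the three terms is at most $C|h|\le Ch^2/\tau$.

Now $E[R_i\mid x_i]=\operatorname{sign}(t_i)f(s|t_i|+\varsigma\operatorname{sign}(t_i)U_i)$. Define $s_i=ER_i/t_i$ and $a_i=E[R_iU_i]/\varsigma$, with $a_i=f'(s|t_i|)$ if $\varsigma=0$. By (9) and (12),

$$s_i=f(s|t_i|)/|t_i|+O(\eta),\qquad a_i=f'(s|t_i|)+O(\eta).$$

Let $k_0=f(s\tau)/\tau$, which lies in $[c,C]$. By (11), up to errors $O(\eta)$,

$$s_i\in[k_0/\sqrt2,\ k_0],\qquad sa_i\in[k_0/(2\sqrt2),\ k_0].$$

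Take $s_*=\sum_i t_i^2s_i/\sum_i t_i^2$ and $a=\sum_i a_i/m$. Then (ii) holds, and $as/s_*$ is within $O(\eta)$ of $[1/(2\sqrt2),\sqrt2]$. This gives (i).

Finally, $|R_i|\le|x_i^T\bar\beta|+(\tau|x_i^T\bar\beta|)^{1/2}|Z_i|$, so $|\xi_i|\le C\tau(1+|U_i|)(1+|Z_i|)$. Exactly $m$ observations are retained, so (iii) follows. ∎

The weighted design can be nearly singular in the direction $u$, so this direction is rescaled. Put $\bar t^{\,2}=m^{-1}\sum_iw_it_i^2$, so that $\bar t\ge\tau$. Define vectors indexed by $\{0,1,\dots,p\}$:

$$y_i=(t_i/\bar t,\ z_i),\qquad v^\sharp=(\bar t\,\pi(v),\ \Pi v),\qquad b=\frac1m\sum_iw_iy_i\xi_i.$$

Then $x_i^Tv=y_i^Tv^\sharp$, and $v_j^\sharp=v_j$ for $j\ge1$ outside $\operatorname{supp}u$. Write $\|v\|_w^2=m^{-1}\sum_iw_i(x_i^Tv)^2$ and $F'=\{0\}\cup F$.

**Lemma 2.** *If $N\tau\ge D_0(q+L)$, then with probability at least $1-Ce^{-2\sqrt L}$,*

$$\|W^{1/2}\zeta\|_2\le C\omega\sqrt m,\qquad|U^TW^{1/2}\zeta|\le C\omega\sqrt{mL},\tag{13}$$

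$$\|b\|_\infty\le C\nu\sqrt L,\qquad\|b_{F'}\|_2\le C\nu\sqrt{q+L},\tag{14}$$

*and, for all $v\in\mathbb R^F$,*

$$\|v\|_w^2\ge\|v^\sharp\|_2^2/(4\kappa).\tag{15}$$

*If $N\tau\ge2D_0qL$, then (15) extends, with the same probability bound, to all $v$ with $\|v^\sharp\|_1\le41\sqrt q\|v^\sharp\|_2$.*

*Proof.* For $D_0$ large, $m\ge103q+L$. By Lemma 1, $E\zeta^TW\zeta\le C\omega^2m$ and $EU^TW^{1/2}\zeta=0$. Lemma 6 in Appendix B, applied with $Q=W$ and $Q=W^{1/2}$, gives (13). Since $Eb_0=0$, the linear part of that lemma gives $|b_0|\le C\nu\sqrt L$.

Write $z_i=U_i\Sigma v_0+z_i'$. The vector $z_i'$ is centered Gaussian, independent of $(U_i,Z_i)$, with covariance at most $\kappa I$. By (13), the term $U_i\Sigma v_0$ contributes to $b$ a vector of Euclidean norm at most $C\nu\sqrt L$. Given $(U,Z)$ satisfying (13), the contribution of $z_i'$ is centered Gaussian with covariance at most

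$$\kappa m^{-2}\|W^{1/2}\zeta\|_2^2\,I\preceq C\nu^2I.$$

Gaussian tail bounds and $\log p\le L$ give (14).

Let $\hat\Gamma=m^{-1}\sum_iw_iy_iy_i^T$. Its mean is $\Gamma=\operatorname{diag}(1,\Pi^T\Sigma\Pi)$. On the stated cone, which contains $\mathbb R^F$,

$$v^{\sharp T}\Gamma v^\sharp\ge\|v^\sharp\|_2^2/(2\kappa).$$

Indeed, either the zeroth coordinate carries at least half of $\|v^\sharp\|_2^2$, or $\Pi v$ does. In the second case (8) applies to $\Pi v$, because $41\sqrt2<60$.

At a fixed unit vector, the quadratic form of $\hat\Gamma-\Gamma$ is the sum of two terms. One is Gaussian with variance at most $4\kappa/m$. The other is an average of centered Gaussian squares with weights $w_i/m\le1/m$. By Bernstein's inequality, the form exceeds $\delta\le1$ in magnitude with probability at most $4e^{-c\delta^2m}$. A $1/4$-net then gives, for any fixed index set $J$,

$$P\big[\|(\hat\Gamma-\Gamma)_{JJ}\|_{op}>\delta\big]\le4\cdot9^{|J|}e^{-c\delta^2m}.$$

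Taking $J=F'$ and $\delta=1/(4\kappa)$ proves (15) on $\mathbb R^F$.

If $N\tau\ge2D_0qL$, take a union bound over all $|J|\le2q$, with $\delta=1/(4\cdot42^2\kappa)$. Split $v^\sharp$ into blocks of $q$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v^\sharp\|_2+\|v^\sharp\|_1/\sqrt q\le42\|v^\sharp\|_2$. Hence $|v^{\sharp T}(\hat\Gamma-\Gamma)v^\sharp|\le\|v^\sharp\|_2^2/(4\kappa)$ on the cone. ∎

The next lemma controls least squares in each coordinate, although the errors $\xi_i$ depend on the design and need not be conditionally centered.

**Lemma 3.** *If $N\tau\ge D_0(q+L)$, then with probability at least $1-Ce^{-2\sqrt L}$ one has $\tilde\theta(F)=\hat su+\hat a\gamma+r$, where*

$$\tau|\hat s-s_*|+\|r\|_2\le C\nu\sqrt{q+L},\qquad|\hat a-a|\le Cq/m,\qquad\|r\|_\infty\le C\nu\sqrt L,$$

*and $\hat a=1$ in the weighted scheme. On the same event, $\tilde b=m^{-1}\mathbf X^TW(R-\mathbf X\tilde\theta(F))$ satisfies $\tilde b_F=0$ and $\|\tilde b\|_\infty\le C\nu\sqrt L$.*

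*Proof.* Each tail bound below is applied under the stated conditioning, and the resulting events are then intersected with the event of Lemma 2.

Let $\Delta=\tilde\theta(F)-\theta^*$, and let $P_F$ be the orthogonal projection onto $W^{1/2}\mathbf X\mathbb R^F$. The normal equations give $\|\Delta\|_w^2=b^T\Delta^\sharp$. By (10), (14) and (15),

$$\|\Delta^\sharp\|_2\le C\nu\sqrt{q+L},\qquad\|P_F\zeta\|_2=\sqrt m\|\Delta\|_w\le C\omega\sqrt m.\tag{16}$$

Together with (13), this shows that every orthogonal projection $P$ onto a subspace of the range of $P_F$ satisfies

$$\|W^{1/2}(I-P)\zeta\|_2\le C\omega\sqrt m.\tag{17}$$

Let $\mathcal E$ be the $\Sigma$-orthogonal complement of $\{u,\gamma\}$ in $\mathbb R^F$, and write

$$\Delta=\pi(\Delta)u+\langle\Delta,v_0\rangle_\Sigma v_0+r',\qquad r'\in\mathcal E.$$

Fix $v\in\mathbb R^F$ with $\|v\|_\Sigma=1$ and $\langle v,u\rangle_\Sigma=0$. Let $P_v$ project onto $\{W^{1/2}\mathbf Xv':v'\in\mathbb R^F,\ \langle v',v\rangle_\Sigma=0\}$. The partial regression formula gives

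$$\langle\Delta,v\rangle_\Sigma=\frac{(\mathbf Xv)^TW^{1/2}(I-P_v)\zeta}{m\min_{v'}\|v-v'\|_w^2},\tag{18}$$

with the minimum over the same $v'$. Since $\langle\Pi(v-v'),v\rangle_\Sigma=1$, (15) shows that the denominator is at least $cm$.

*Directions in $\mathcal E$.* If $v\in\mathcal E$, then $\mathbf Xv$ is standard Gaussian and independent of $(P_v,\zeta)$. Outside probability $e^{-3L}$, the numerator of (18) is therefore at most $C\sqrt L\,\|W^{1/2}(I-P_v)\zeta\|_2$ in magnitude. By (17), $|\langle\Delta,v\rangle_\Sigma|\le C\nu\sqrt L$. Each coordinate of $r'$ equals $\langle\Delta,v_j\rangle_\Sigma$ for a nonrandom $v_j\in\mathcal E$ with $\|v_j\|_\Sigma\le\sqrt\kappa$. A union bound gives $\|r'\|_\infty\le C\nu\sqrt L$.

*The direction $v_0$, when $\gamma\ne0$.* The numerator of (18) is

$$U^TW^{1/2}\zeta-(W^{1/2}U)^TP_{v_0}\zeta.$$

The first term is bounded in (13). The projection $P_{v_0}$ is independent of $(U,Z)$ and has rank at most $102q\le m$. Given this projection, Lemma 6 puts the second term within $C\omega\sqrt{mL}$ of its mean,

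$$\varsigma\sum_i(P_{v_0})_{ii}w_i(a_i-a).$$

This mean has magnitude at most $Cq\varsigma$, and it vanishes in the weighted scheme. Thus $\langle\Delta,v_0\rangle_\Sigma=a'\varsigma+a''$ with $|a'|\le Cq/m$ and $|a''|\le C\nu\sqrt L$, where $a'=0$ in the weighted scheme. If $\gamma=0$, put $a'=a''=0$.

Set $\hat s=s_*+\pi(\Delta)$, $\hat a=a+a'$ and $r=r'+a''v_0$. The bounds on $\hat s$ and $\|r\|_2$ follow from (16) and $\bar t\ge\tau$.

Finally, $\tilde b_F=0$ by the normal equations. For $j\notin F$, column $j$ of $\mathbf X$ is a linear combination of the columns in $F$ plus a Gaussian vector $X_j'$. This vector is independent of $(\mathbf X_F,Z)$ and has covariance at most $\kappa I$. So $\tilde b_j=m^{-1}X_j'^TW^{1/2}(I-P_F)\zeta$. Now use (17) and a union bound. ∎

Fix $C_1$ so that the bounds on $\|b\|_\infty$ and $\|\tilde b\|_\infty$ in Lemmas 2 and 3 are at most $\lambda/2$.

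**Lemma 4.** *Let $A_0=\operatorname{supp}u$, $F=A_0\cup S$ and $N\tau\ge2D_0qL$. The following hold on the events of Lemmas 2 and 3.*

*(a) $\hat\theta(A_0)=\hat su+a\gamma+r$ with $\tau|\hat s-s_*|+\|r\|_2\le C\nu\sqrt{qL}$.*

*(b) If $M/B\ge C\nu\sqrt L$, the iteration (7) ends with $A=F$.*

*Proof.* (a) Let $\Delta=\hat\theta(A_0)-\theta^*$. The optimality conditions for (5) give

$$\|\Delta\|_w^2\le b^T\Delta^\sharp+\lambda\|\Delta_{F\setminus A_0}\|_1-\lambda\|\Delta_{F^c}\|_1\le\frac{3\lambda}2\|\Delta^\sharp_{F'}\|_1-\frac\lambda2\|\Delta_{F^c}\|_1.$$

Hence $\|\Delta^\sharp\|_1\le4\sqrt{103q}\|\Delta^\sharp\|_2\le41\sqrt q\|\Delta^\sharp\|_2$. By (15), $\|\Delta^\sharp\|_2\le C\lambda\sqrt q$. Take $\hat s=s_*+\pi(\Delta)$ and $r=\Pi\Delta$.

(b) For $j\in F\setminus A_0$, Lemma 3 gives $\tilde\theta_j(F)=\hat a\bar\beta_j+r_j$ with $\hat a\ge c$. The signal condition thus ensures that $|\tilde\theta_j(F)|\ge12\kappa\lambda$.

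Suppose that $A\supseteq A_0$ and that the symmetric difference $G=A\triangle F$ has at most $q$ elements. This holds initially. Let $\Delta=\hat\theta(A)-\tilde\theta(F)$. The optimality conditions, with $\tilde b_F=0$ and $\|\tilde b\|_\infty\le\lambda/2$, give

$$\|\Delta\|_w^2\le\lambda\|\Delta_G\|_1-\frac\lambda2\|\Delta_{(A\cup F)^c}\|_1.$$

Both index sets avoid $A_0$, so $\Delta$ and $\Delta^\sharp$ agree on them. It follows that $\|\Delta^\sharp\|_1\le3\sqrt{104q}\|\Delta^\sharp\|_2$. Then (15) gives $\|\Delta^\sharp\|_2\le4\kappa\lambda\sqrt{|G|}$.

Any index misclassified by the update (7) lies outside $A_0$ and has $|\Delta_j|\ge6\kappa\lambda$. There are at most $\frac49|G|$ such indices. After $\lfloor\log_2q\rfloor+1$ updates there are none. ∎

**Lemma 5.** *(a) Let $\theta=\hat su+\hat a\gamma+r$, where $|\hat s-s_*|$, $|\hat a-a|$ and $\|r\|_2$ are at most $\eta$. For $\eta$ small enough, $u^+=\theta/\|\theta\|_2$ satisfies $\bar\beta^Tu^+>0$ and, for $\ell\in\{2,\infty\}$,*

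$$d_\ell(u^+)\le\chi\,d_\ell(u)+C\|r\|_\ell,\qquad\chi\le\min\{0.7,\ C|\hat s-\hat as|\}.$$

*(b) If $v$ is a unit vector with $\bar\beta^Tv>0$ and $d_2(v)\le1/4$, then $\bar\beta^T\mathcal Tv>0$ and $d_2(\mathcal Tv)\le\frac87d_2(v)$.*

*Proof.* (a) By (9), $\|\theta-s_*\bar\beta\|_2\le C\eta$. Also

$$\theta=\hat a\bar\beta+(\hat s-\hat as)u+r.$$

Take $\chi=|\hat s-\hat as|/\|\theta\|_2$. By Lemma 1(i), this is at most $2/3+C\eta$.

(b) Assume $p>101q$, since otherwise $\mathcal Tv=v$. Let $J$ be the retained set, $v_J$ the truncated vector, $\delta=d_2(v)$ and $y=\bar\beta^Tv=\sqrt{1-\delta^2}$. Since $|J\setminus S|\ge100q$,

$$\|v_{S\setminus J}\|_2\le\|v_{J\setminus S}\|_2/10\le\delta/10.$$

Hence $\|v_J-y\bar\beta\|_2\le1.1\delta<y$. The angle between $v_J$ and $\bar\beta$ is therefore acute, and its sine is at most $1.1\delta/y\le8\delta/7$. ∎

**Proof of Theorem 1.** Each batch is independent of the earlier ones, so the lemmas can be applied conditionally on the past. Take $n/(qL)$ large enough that $\tau_0\le1/4$ and $\log(1/\tau_0)\ge\frac12\log(n/(qL))$. Since $\tau_K>1/5$, the start is $\tau_K$-close once $u^T\bar\beta>0$ and $d_2(u)\le\eta/5$.

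**Analysis of Step 1, Lasso start.** The proofs of Lemmas 2 and 4(a) apply with the zeroth coordinate deleted and with

$$\Pi=I,\quad w_i=1,\quad R_i=Y_i/B,\quad\gamma=\theta^*=\bar\beta,\quad A_0=\emptyset,\quad\omega=\sigma/\sqrt B,\quad \nu=\omega/\sqrt N.$$

Indeed, $\zeta_i=\omega|\varsigma U_i|^{1/2}Z_i$ is centered given $U_i$ and has $\psi_1$-norm at most $C\omega$. Take $C_1$ large enough to cover this case as well. With probability at least $1-Ce^{-2\sqrt L}$,

$$\|\hat\beta/B-\bar\beta\|_2\le C\sigma\sqrt{qL/(nB)}.$$

The right side is at most $\eta/6$ if the constant in the condition of part (a) is small enough. Lemma 5(b) then shows that $u$ is $\tau_K$-close.

**Analysis of Step 1, exhaustive start.** Let $I$ be the indicator in (6), $\mu=x^T\beta^*$ and $U=\mu/\|\beta^*\|_\Sigma$. Given $\mu$, $|Y|$ has the law of $\sigma|\mu|^{1/2}\big|Z+|\mu|^{1/2}/\sigma\big|$. So $E[I\mid\mu]$ is nondecreasing in $|\mu|$. It is at most $0.1$ for $|\mu|\le B/100$, by Markov's inequality. It is at least $P[Z>1]>0.15$ for $|\mu|\ge B$. Writing the covariance with an independent copy of $\mu$ shows that $c_*=\operatorname{Cov}(I,U^2)\ge c$.

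Let $\varrho(v)$ be the correlation between $x^Tv$ and $\mu$. Then

$$E[I(x^Tv)^2]=\|v\|_\Sigma^2\big(EI+c_*\varrho(v)^2\big).$$

Fix $0<\delta\le1/2$, and take $n/(qL)$ large depending on $\delta$. Apply Bernstein's inequality with a net and a union bound over supports. Outside probability $Ce^{-2L}$, the two sums in (6), divided by the batch size, are within $\delta\|v\|_\Sigma^2$ of their means for all $q$-sparse $v$. The ratio is then within $4\delta$ of $EI+c_*\varrho(v)^2$. Comparing with $v=\bar\beta$, the maximizer satisfies $1-\varrho^2\le8\delta/c_*$. For small $\delta$, this gives $|\varrho|\ge1/2$ and $d_2(v)\le\kappa\sqrt{1-\varrho^2}\le\eta/5$, and $\varrho$ has the sign of $v^T\bar\beta$.

On the other half, sub-Gaussian concentration gives, outside probability $Ce^{-cn}$,

$$\operatorname{sign}(\varrho)\sum_i\mu_i\operatorname{sign}(x_i^Tv)\ge cnB,\qquad\sum_i|\mu_i|\le CnB.$$

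Given the design, $\sum_iY_i\operatorname{sign}(x_i^Tv)$ is Gaussian with variance $\sigma^2\sum_i|\mu_i|$. It has the wrong sign with probability at most $e^{-cnB/\sigma^2}$. Otherwise $u$ is $\tau_K$-close.

**Analysis of Step 2.** Batch $k$ has size $N_k$ with $N_k\tau_k\ge cDqk^2L$. Suppose that $u$ is $\tau_k$-close. Lemma 4(a), with $k^2L$ in place of $L$, gives

$$\tau_k|\hat s-s_*|+\|r\|_2\le C\tau_k/\sqrt D.$$

For $D$ large, Lemma 5 shows that the updated vector satisfies

$$d_2(u)\le\tfrac87\big(0.7\eta+C/\sqrt D\big)\tau_k\le0.9\eta\tau_k=\eta\tau_{k-1},$$

and that it is $\tau_{k-1}$-close. By induction, Step 2 ends with a $\tau_0$-close vector. Its failure probability is at most $C\sum_{k\ge1}e^{-2k\sqrt L}\le Ce^{-2\sqrt L}$.

**Analysis of Step 3.** The better scheme, on a fifth of the sample, has

$$\nu\sqrt L\le C\sqrt D\,\Psi(L)/B.\tag{19}$$

The assumption on $M$ and Lemma 4(b) give $A=\operatorname{supp}u\cup S$. From now on take $F=A$.

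**Analysis of Step 4.** Since $K'\le C\min(q,L)$, the batch sizes satisfy

$$N_k\tau_0\ge cDqL/K'\ge cD(q+L),\qquad N_k\ge cn(0.9)^k.$$

By Lemmas 3 and 5(a), each update has $d_2(u^+)\le(0.7\eta+C/\sqrt D)\tau_0$. So $u$ remains $\tau_0$-close. The same lemmas give

$$d_\infty(u^+)\le0.7\,d_\infty(u)+C(0.9)^{-k/2}\sqrt{\tau_0L/n}.$$

Now $0.7<\sqrt{0.9}$, $\ (0.7)^{K'}\le q^{-1/2}$ and $\sqrt{\tau_0L/n}=\tau_0/\sqrt{Dq}$. Summing the recursion, Step 4 ends with

$$d_\infty(u)\le C\tau_0/\sqrt q.\tag{20}$$

Its failure probability is at most $CK'e^{-2\sqrt L}\le Ce^{-\sqrt L}$.

**Analysis of Step 5.** The constant $D$ is now fixed and is absorbed into $C$. Apply Lemmas 3 and 5(a) once more. In the slab scheme $\tau_0/\sqrt q\le C\nu\sqrt L$, so (20) gives $d_\infty(u^+)\le C\nu\sqrt L$. In the weighted scheme $\hat a=1$ and $s_*=s$, so $\chi\le C\nu\sqrt{q+L}/\tau_0$. Then (20) gives

$$d_\infty(u^+)\le C\nu\sqrt{(q+L)/q}+C\nu\sqrt L\le C\nu\sqrt L.$$

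By (19), there are a constant $C_2$ and a real number $y$ such that

$$\|u^+-y\bar\beta\|_\infty\le C_2\Psi(L)/B.$$

Both vectors are supported on $F$, so $\|u^+-y\bar\beta\|_2\le CqL/n\le1/2$. Since $\bar\beta^Tu^+>0$, this forces $y\ge1/2$. If $M>4C_2\Psi(L)$, thresholding at $C_2\Psi(L)/B$ returns exactly $\operatorname{sign}(\beta^*)$. Adding the failure probabilities, including those of (10), proves both parts. ∎

### A.2 Proof of Theorem 2

(a) Two nonparallel coefficient vectors in (1) typically give laws at infinite Kullback–Leibler divergence. Baby et al. (2023) meet the same obstacle and bucket the covariates. Here, every alternative is instead compared with one law of slightly inflated variance.

Let $\rho=q\log p/n\le1/3$, $M_0=\delta\Psi(\log p)$ and $r=M_0\sqrt{q-1}$. By (3),

$$r/B\le\delta\rho,\qquad\omega:=\frac{r^2}{\sigma^2B}\le\frac{\delta^2\rho}{\log(1/\rho)}.\tag{21}$$

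Let $B_0=\sqrt{B^2-r^2}$, so that $B_0\ge B/2\ge M_0$. For $J\subset\{2,\dots,p\}$ of size $q-1$, let $\beta_J$ have first entry $B_0$, entries $M_0$ on $J$, and zeros elsewhere. These vectors belong to $\mathcal B(M_0)$ and have distinct signs. The logarithm of their number is at least $\frac\alpha2q\log p$.

Fix $J$, and write $\mu=x^T\beta_J=\mu_0+h$, where $\mu_0$ is the contribution of the first coordinate. By (8), $Eh^2\le\kappa r^2$ and $\operatorname{Var}(\mu_0\mid h)\ge B_0^2/\kappa$. Given $h$, both $\mu_0$ and $\mu$ therefore have densities bounded by $C/B$.

Put $T=r+r^2/\sigma^2$. Let $Q$ be the law with $x\sim N(0,\Sigma)$ and $Y\mid x\sim N(\mu_0,\sigma^2(|\mu_0|+T))$. It does not depend on $J$. If $P_J$ is the law of one observation under $\beta_J$, then

$$2\,KL(P_J\|Q)=E[y-1-\log y]+E\frac{h^2}{\sigma^2(|\mu_0|+T)},\qquad y=\frac{|\mu|}{|\mu_0|+T}.$$

The density bound gives $E[(|\mu_0|+T)^{-1}\mid h]\le CB^{-1}\log(e+B/T)$. Since $B/T\le1/\omega$, the second term is at most $C\omega\log(e+1/\omega)$.

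For the first term, use

$$y-1-\log y\le2(y-1)^2+\log(1/y)\mathbf 1\{y<1/2\}.$$

Let $H=|h|+T$. Then $|y-1|\le H/(|\mu_0|+T)$, so

$$E(y-1)^2\le CEH^2/(BT)\le CT/B.$$

If $y<1/2$, then $|\mu|<H$ and $1/y\le2H/|\mu|$. The logarithmic term thus has expectation at most

$$\frac CB\,E\int_{-H}^H\log\frac{2H}{|v|}\,dv\le CT/B.$$

The function $\omega\log(e+1/\omega)$ is increasing, and $T/B=r/B+\omega$. By (21),

$$KL(P_J\|Q)\le C\big[r/B+\omega\log(e+1/\omega)\big]\le C\delta\rho.$$

For uniformly distributed $J$, the mutual information between $J$ and the data is at most $n\max_JKL(P_J\|Q)\le C\delta q\log p$. By Fano's inequality, the average success probability is at most

$$\frac{C\delta q\log p+\log2}{\frac\alpha2q\log p}.$$

This proves (a).

(b) The vectors $\beta^*$ and $-\beta^*$ give the same conditional variances. The divergence between the two sample laws is therefore $2nE|x^T\beta^*|/\sigma^2\le2\sqrt\kappa\,nB/\sigma^2$. Any test between two laws at divergence $d$ has maximal error probability at least $e^{-d}/4$ (Tsybakov, 2009, Theorem 2.2). ∎

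### A.3 Proof of Theorem 3

Let $\nu^2=\sigma^2B/n$ and $\vec b=\operatorname{sign}(\beta_S^*)$. Let $\hat\Sigma=\mathbf X_S^T\mathbf X_S/n$, and let $P_S$ project onto the columns of $\mathbf X_S$. A Lasso solution with the correct signs must satisfy

$$\hat\beta_S=\beta_S^*+\hat\Sigma^{-1}(\mathbf X_S^T\epsilon/n-\lambda\vec b),\tag{22}$$

$$\big|X_k^T(I-P_S)\epsilon/n+\lambda X_k^T\mathbf X_S\hat\Sigma^{-1}\vec b/n\big|\le\lambda\qquad(k\notin S).\tag{23}$$

None of the remainder terms below depends on $\lambda$.

Choose $j$ with $|\beta_j^*|=M$. Regress $X_j$ on the other relevant columns, obtaining coefficients $\hat c$ and residual $r$. Then $\|r\|_2^2/n\to1$ in probability. Given those other columns, $\hat c^T\vec b_{-j}$ is centered Gaussian with variance $O_P(q/n)$. Hence

$$(\hat\Sigma^{-1}\vec b)_j=n(\vec b_j-\hat c^T\vec b_{-j})/\|r\|_2^2=\vec b_j+o_P(1).$$

Since $Er_i^4\le3$, the Cauchy–Schwarz inequality gives $E(r^T\epsilon)^2\le\sqrt3\,n\sigma^2B$. So $(\hat\Sigma^{-1}\mathbf X_S^T\epsilon/n)_j=r^T\epsilon/\|r\|_2^2=O_P(\nu)$. By (22) and the bound on $SNR$, a correct sign at $j$ forces

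$$\lambda\le(1+o_P(1))\,\nu\sqrt{\log(p-q)}.\tag{24}$$

Next, $\|\epsilon\|_2^2/(n\sigma^2B)\to\sqrt{2/\pi}$ in probability. Also $E(P_S)_{ii}^2\le E(P_S)_{ii}=q/n$, so $E\|P_S\epsilon\|_2^2\le n\sigma^2B\sqrt{q/n}$.

Given $(\mathbf X_S,\epsilon)$, the two inner products in (23) form independent families of i.i.d. centered Gaussian variables. The maximum of the first family is $(1+o_P(1))(8/\pi)^{1/4}\nu\sqrt{\log(p-q)}$. At the maximizing index, the coefficient of $\lambda$ is $O_P(\sqrt{q/n})$. So (23) forces

$$\lambda\ge(1-o_P(1))(8/\pi)^{1/4}\nu\sqrt{\log(p-q)}.$$

Since $8/\pi>1$, this contradicts (24) with probability tending to one. ∎

## B Some Concentration Results

Write $\|T\|_{\psi_1}=\inf\{y>0:Ee^{|T|/y}\le2\}$. Let $T$ be a vector with independent centered coordinates of $\psi_1$-norm at most one. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) states that

$$P[|v^TT|>y]\le2\exp\{-c\min(y^2/\|v\|_2^2,\ y/\|v\|_\infty)\}.\tag{25}$$

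For a symmetric matrix $Q$, Proposition 1.1 of Götze, Sambale and Sinulis (2021) states that

$$P[|T^TQT-ET^TQT|>y]\le2\exp\big\{-c\min\big(y^2/\|Q\|_{HS}^2,\ (y/\|Q\|_{op})^{1/2}\big)\big\}.\tag{26}$$

**Lemma 6.** *Let $m\ge L\ge1$. Let $(T_i,T_i')$ be independent pairs whose components have $\psi_1$-norm at most one, with $\|ET\|_2^2\le m$ and $\|ET'\|_2^2\le m$. Let $v$ be a fixed vector, and let $Q$ be a fixed symmetric matrix with $\|Q\|_{op}\le1$ and $\|Q\|_{HS}^2\le m$. With probability at least $1-Ce^{-2\sqrt L}$,*

$$|v^T(T-ET)|\le C\|v\|_2\sqrt L,\qquad|T^TQT'-E[T^TQT']|\le C\sqrt{mL}.$$

*Proof.* The first bound follows from (25). For the second, expand $T$ and $T'$ about their means. The two linear terms have coefficient vectors of norm at most $\sqrt m$, so the first bound applies to them. For the centered vectors, use

$$4T^TQT'=(T+T')^TQ(T+T')-(T-T')^TQ(T-T').$$

Apply (26) to each term with $y=C\sqrt{mL}$, noting that $(mL)^{1/4}\ge\sqrt L$. ∎
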